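# A SHORT PROOF OF THE NP-HARDNESS OF LEAST CORE CONCEPTS FOR MIN-COST SPANNING TREE GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a positive, efficiently computable function of the size and the cost of a coalition. Faigle, Kern and Paulusma showed that computing an element of the $f$-least core of a minimum cost spanning tree game is NP-hard if $f$ is *feasible*, and that three growth conditions imply feasibility. We give a short proof of this result under the same hypotheses. It covers the classical least core, the nucleolus, the nucleon and the per-capita nucleolus. A second, independent reduction proves hardness when $f$ is non-decreasing in both arguments and grows by at most a constant factor if the cost is doubled.

*Key words and phrases.* cooperative game, least core, nucleolus, spanning tree, NP-hard.

## 1. INTRODUCTION

Core allocations of minimum cost spanning tree games are easy to find (Bird [1976], Granot and Huberman [1981]), but most other questions about the core are hard. Faigle *et al.* [1997] proved that testing membership is coNP-complete, and Dvořák *et al.* [2026] have recently sharpened this. Faigle, Kern and Kuipers [1998] proved that computing the nucleolus is NP-hard. Faigle, Kern and Paulusma [2000], cited below as FKP, extended that result to a family of least core concepts. Their theorem, which Zou *et al.* [2023] apply to the maximization of shareable costs, is the subject of this note.

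A *minimum cost spanning tree game* (MCST-game) has a set $N$ of players, a supply node $s\notin N$, and non-negative lengths on the complete graph on $N\cup\{s\}$. The *cost* $c(S)$ of a coalition $S\subseteq N$ is the minimum length of a spanning tree on $S\cup\{s\}$. We write $x(S)=\sum_{v\in S}x(v)$ and call $x\in\mathbb R^N$ an *allocation* if $x(N)=c(N)$. A coalition is *proper* if it differs from $\emptyset$ and $N$.

A *priority function* has the form $f(S)=f(|S|,c(S))$ and is positive for positive arguments. As in FKP, it is assumed to be efficiently computable. The *$f$-least core* consists of the allocations $x$ that occur in optimal solutions of

$$
(P_f)\qquad \max\ \epsilon\quad\text{s.t.}\quad x(N)=c(N),\qquad x(S)\le c(S)-\epsilon f(S)\quad\text{for all proper } S .
$$

We denote the optimal value by $\epsilon^*$. The choice $f\equiv1$ gives the least core of Maschler *et al.* [1979]. Multiplying $f$ by a positive constant does not change the $f$-least core.

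The *$f$-nucleolus* is obtained by lexicographically maximizing the list of ratios $(c(S)-x(S))/f(S)$ over proper $S$, sorted in non-decreasing order. It therefore lies in the $f$-least core. For $f(S)=1$, $c(S)$ and $|S|$ it is the nucleolus, the nucleon and the per-capita nucleolus, respectively.

The result of FKP has two parts, and we prove both. Computing an element of the $f$-least core is NP-hard, under Turing reductions, for every *feasible* $f$ (Theorem 3.1). Every $f$ satisfying the growth conditions (S1)–(S3) is feasible (Theorem 4.1). The difficulty lies in the second part, because feasibility prescribes the optimal value of $(P_f)$ on certain graphs.

Since these hypotheses refer to the graphs used by FKP, we keep those graphs. The reduction in Lemma 2.1, the candidate optimum in Section 4 and the way a cover size is read off in Theorem 3.1 are also theirs. What is new is the proof that the candidate satisfies all constraints. FKP take a most violated coalition and determine its shape through seven successive claims. We instead bound all costs from below by one edge count. This bound shows that small or disconnected coalitions have plenty of slack, and that for all others the slack grows with the distance from a tight coalition faster than $\epsilon f$ can.

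Section 2 contains the graphs and the cost bound, and Sections 3 and 4 prove the two theorems. Section 5 is not needed for them. It gives a different reduction for a class of monotone priority functions, in which the optimal value is never determined.

## 2. COVER GRAPHS

Consider a bipartite graph on $U\cup W$ with $|U|=k$ and $|W|=3q$, in which each $u\in U$ has exactly three neighbors. A *cover* is a set $D\subseteq U$ containing a neighbor of every $w\in W$. Let $\tau\ge q$ be the minimum size of a cover. Deciding whether $\tau=q$ is the NP-complete problem X3C (Garey and Johnson [1979]). In Sections 2–4 we assume $q\ge3$ and:

**(C1)** Every $w\in W$ has at least two neighbors. In particular, $k\ge 2q$.

**(C2)** $\tau\le q+2$.

**Lemma 2.1.** *For every fixed $q_0$, computing $\tau$ is NP-hard on instances with $q\ge q_0$ that satisfy (C1) and (C2).*

**Proof:** Take an instance of X3C in which every $w$ has a neighbor. Add disjoint triples, each with its own node in $U$, until $q\ge q_0$. Then duplicate all nodes of $U$ to obtain (C1).

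Partition $W$ arbitrarily into $q$ triples, and form $I_j$ by adding to $U$ one node for each of the first $j$ triples. Then $I_q$ has a cover of size $q$. If $I_j$ has one, then $I_{j-1}$ satisfies (C2), since three old nodes can replace the $j$-th new one. So we may compute $\tau$ for $I_{q-1},\dots,I_0$ in turn, stopping if it exceeds $q$. The instance $I_0$ has a cover of size $q$ if and only if this never happens. ⋄

The *cover graph* $G$ of an instance (cf. Faigle *et al.* [1997]) has the players $N=U\cup W\cup\{St,g\}$, the supply node $s$, and the following edges:

- $(u,St)$ for $u\in U$, of length $q$;
- the edges of the bipartite graph, $(u,g)$ for $u\in U$, and $(St,g)$, all of length $q+1$;
- $(g,s)$, of length $2q-1$.

The game is played on the complete graph whose lengths are the distances in $G$. A coalition $S$ is *connected* if the induced subgraph $G[S]$ is connected.

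Put $m(w)=q+1$ for $w\in W$, $m(u)=q$ for $u\in U$, and $m(g)=m(St)=0$. Define

$$
b(S)=m(S)+\begin{cases}3q&\text{if } St\in S,\\ 2q-1+|S\cap U|&\text{if } St\notin S.\end{cases}
$$

**Lemma 2.2.** *Every non-empty coalition $S$ satisfies $c(S)\ge b(S)$. If $S$ is disconnected, then $c(S)\ge b(S)+q-2$. If $S$ is connected and contains $g$ or $St$, then $c(S)=b(S)$.*

**Proof:** In a spanning tree on $S\cup\{s\}$, fix one edge at $s$. Its length is at least $2q-1$, and at least $(2q-1)+(q+1)$ if $g\notin S$. The other $|S|-1$ edges have length at least $q+1$, except for edges $(u,St)$, which are shorter by one. So the total length is at least $2q-1+(q+1)|S\setminus\{g\}|$, less $|S\cap U|$ if $St\in S$. This number is $b(S)$.

If $S$ is disconnected, one of the other $|S|-1$ edges is not an edge of $G[S]$. Its length is then at least $2q-1=(q+1)+(q-2)$.

For the last statement, join $s$ to $g$ if $g\in S$ and to $St$ otherwise, and join $St$ to $g$ if both are in $S$. Join each $u\in S\cap U$ to $St$ if $St\in S$ and to $g$ otherwise. Join each $w\in S\cap W$ to a neighbor in $S$. This tree has length $b(S)$. ⋄

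## 3. THE $f$-LEAST CORE OF A COVER GRAPH

For an allocation $x$ and a number $\epsilon$, the *slack* of a proper coalition $S$ is

$$\sigma(S)=c(S)-x(S)-\epsilon f(S).$$

Write $f^v=f(N\setminus\{v\})$. By (C1), the coalitions $N$ and $N\setminus\{v\}$, $v\neq St$, are connected. Lemma 2.2 thus gives $c(N\setminus\{v\})=c(N)-m(v)$. In particular, $f^u$ and $f^w$ do not depend on the choice of $u\in U$ and $w\in W$, and

$$\sigma(N\setminus\{v\})=x(v)-m(v)-\epsilon f^v\qquad(v\ne St).\tag{3.1}$$

For a cover $D$, let $K_D=D\cup W\cup\{g\}$. This coalition is connected, so $c(K_D)=m(K_D)+2q-1+|D|$. For $q\le j\le k$, put

$$F_j=jf^u+3qf^w+f^g+f\big(3q+j+1,\ 2q-1+(q+1)(3q+j)\big),\qquad \epsilon_j=\frac{2q-1+j}{F_j}.$$

If $|D|=j$, the last term of $F_j$ is $f(K_D)$. Adding the equations (3.1) for $v\in K_D$ to the definition of $\sigma(K_D)$ cancels $x$ and leaves

$$\sigma(K_D)+\sum_{v\in K_D}\sigma(N\setminus\{v\})=F_{|D|}\,(\epsilon_{|D|}-\epsilon).\tag{3.2}$$

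Covers exist in exactly the sizes $\tau,\dots,k$. The two properties by which FKP define feasibility therefore read as follows.

**(P1)** $\epsilon^*=\min\{\epsilon_j:\tau\le j\le k\}$.

**(P2)** For $\tau\le j\le q+2$, the number $\epsilon_j$ equals this minimum if and only if $j=\tau$.

We call $f$ *feasible* if they hold on all cover graphs with sufficiently large $q$.

**Theorem 3.1.** *For every feasible priority function $f$, computing an element of the $f$-least core of an MCST-game is NP-hard.*

**Proof:** Let $(x,\epsilon^*)$ be optimal for a cover graph with large $q$, and let $D$ be a minimum cover. Since $\epsilon^*=\epsilon_\tau$, the right side of (3.2) is zero. The terms on the left are non-negative, so they all vanish. By (3.1), $x$ reveals $\epsilon^*=(x(w)-q-1)/f^w$ for any $w\in W$. By (C2) and (P2), $\tau$ is the largest $j\in\{q,q+1,q+2\}$ with $\epsilon_j=\epsilon^*$. Now apply Lemma 2.1. ⋄

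## 4. SUFFICIENT CONDITIONS FOR FEASIBILITY

Call a proper coalition *regular* if it is connected and has more than $q/3$ members. The conditions of FKP are the following, where the constant $M$ does not depend on the cover graph.

**(S1)** $f^w\le f^u\le(1+\frac1q)f^w$.

**(S2)** $f(S)\le Mf^w$ for all proper $S$.

**(S3)** $|f(S)-f(S')|\le\frac14f^w$ for all regular $S,S'$ whose sizes differ by at most two.

**Theorem 4.1.** *If (S1)–(S3) hold on a cover graph and $q$ exceeds a bound depending only on $M$, then (P1) and (P2) hold on that graph.*

**Proof:** Scale $f$ so that $f^w=1$. Deleting leaves from a spanning tree of $G[N]$ produces connected coalitions of all sizes. Hence (S3) gives, for regular $S,R$ and integers $h\ge1$,

$$f(S)\le f(R)+h/4\qquad\text{whenever } \big||S|-|R|\big|\le h.\tag{4.1}$$

In particular, $f^g\ge3/4$. Let $\epsilon=\epsilon_\tau$ and $\beta=\epsilon f^u$. By (C2), (S1) and (S2), both numbers are of the form $(3q+O(1))/(4q+O(1))$. So for large $q$,

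$$0.7<\epsilon\le\beta<0.8 .$$

Let $x$ be the allocation with $x(v)=m(v)+\epsilon f^v$ for all $v\neq St$. By (3.1), the coalitions $N\setminus\{v\}$ with $v\ne St$ have slack zero. By (3.2), so do the coalitions $K_D$ for minimum covers $D$. Call the coalitions of these two kinds *tight*; they are all regular.

It suffices to show that *every other proper coalition has positive slack*. Indeed, $(x,\epsilon)$ then satisfies the constraints of $(P_f)$, so $\epsilon^*\ge\epsilon_\tau$. Applying (3.2) to an optimal solution gives $\epsilon^*\le\epsilon_\tau$. Applying it to $(x,\epsilon)$ gives $\epsilon_j>\epsilon_\tau$ for $\tau<j\le k$. These facts yield (P1) and (P2).

So let $S$ be proper and not tight. Put $e(S)=b(S)-x(S)$ and $r=|W\setminus S|$. If $St\in S$, then $x(N)=b(N)$ gives

$$e(S)=\sum_{v\notin S}\epsilon f^v.\tag{4.2}$$

If $St\notin S$, put $a=|S\cap U|+r-\tau$, and let $i=1$ if $g\notin S$ and $i=0$ otherwise. Fix $K=K_D$ for a minimum cover $D$, so that $e(K)=\epsilon f(K)$. Among coalitions without $St$, each member of $U$ adds $1-\beta$ to $e$, each member of $W$ subtracts $\epsilon$, and $g$ subtracts $\epsilon f^g$. Comparing $S$ with $K$, we obtain

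$$e(S)=\epsilon f(K)+(1-\beta)\,a+(\epsilon+\beta-1)\,r+\epsilon f^g\, i.\tag{4.3}$$

Here $0.2<1-\beta<0.3$, $\ \epsilon+\beta-1>0.4$ and $\epsilon f^g>0.2$.

*Case 1: $S$ is not regular.* Since $a\ge-\tau$, each of (4.2) and (4.3) gives $e(S)\ge0.4r-0.3\tau$. If $S$ is disconnected, then $c(S)\ge b(S)+q-2$. Otherwise $|S|\le q/3$, so $r\ge 8q/3$ and $0.4r\ge q$. Either way, for large $q$,

$$c(S)-x(S)\ \ge\ q-2-0.3(q+2)\ >\ M\ \ge\ \epsilon f(S).$$

*Case 2: $S$ is regular.* We exhibit a tight coalition $R$ and an integer $h\ge1$ with

$$\big||S|-|R|\big|\le h\qquad\text{and}\qquad e(S)\ge\epsilon f(R)+h/5.\tag{4.4}$$

If $St\in S$, choose $v\notin S$, taking $v=g$ if possible. Let $R=N\setminus\{v\}$ and $h=|R\setminus S|$. Then $h\ge 1$ because $S$ is not tight. Each player in $R\setminus S$ lies in $U\cup W$ and contributes at least $\epsilon$ to (4.2). This gives (4.4).

If $St\notin S$, note that every $w\in S\cap W$ has a neighbor in $S\cap U$, since $S$ is connected and $|S|>1$. Thus $S\cap U$ extends to a cover by adding at most $r$ nodes, which means $a\ge0$. Let $R=K$ and $h=a+2r+i$. Then $h\ge1$, for otherwise $S\cap U$ would be a minimum cover and $S$ would be tight. Since $|S|-|K|=a-2r-i$, (4.4) follows from (4.3).

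Finally, Lemma 2.2, (4.1) and (4.4) give

$$\sigma(S)\ \ge\ e(S)-\epsilon f(S)\ \ge\ h/5-\epsilon h/4\ >\ 0.\qquad\diamond$$

**Corollary 4.1.** *If a priority function $f$ is feasible, and in particular if it satisfies (S1)–(S3) on all cover graphs with large $q$, then computing an element of the $f$-least core or of the $f$-nucleolus of an MCST-game is NP-hard. This applies to*

$$f(S)=1,\quad |S|,\quad c(S),\quad c(S)|S|,\quad c(S)/|S|,$$

*and hence to the least core, the nucleolus, the nucleon and the per-capita nucleolus.*

**Proof:** Only the examples remain to be checked. Let $\mu(S)=c(S)/(q|S|)$. All distances are at least $q$ and every player is within $4q+1$ of $s$, so $1\le\mu(S)\le5$. For regular $S$, a spanning tree of $G[S]$ and one edge to $s$ give $c(S)\le(q+1)|S|+3q$, so $\mu(S)\le1+10/q$.

Up to scaling, each example is $|S|^\alpha\mu(S)^\gamma$ with $\alpha\in\{0,1,2\}$ and $\gamma\in\{0,1\}$. Condition (S1) holds because $c(N\setminus\{u\})=c(N\setminus\{w\})+1$ and $c(N\setminus\{w\})\ge q$. Condition (S2) holds with $M=5$. For regular $S$,

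$$f(S)/f^w=\big(|S|/(|N|-1)\big)^\alpha+O(1/q).$$

As $|N|>3q$, this changes by $O(1/q)$ when $|S|$ changes by at most two. So (S3) holds for large $q$. ⋄

## 5. MONOTONE PRIORITY FUNCTIONS

If the hypothesis on $f$ does not refer to cover graphs, we are free to choose a graph with a wide gap between the two answers to X3C. We keep the idea of a Steiner node from Faigle *et al.* [1997] and create the gap by the standard device of copying elements. The theorem below includes $f(S)=1$, $|S|$ and $c(S)$, and also $f(S)=2^{|S|}$, which violates (S3).

**Theorem 5.1.** *Let the priority function $f(j,t)$ be non-decreasing in both arguments, and let $f(j,2t)\le Mf(j,t)$ for all $j,t$ and some integer constant $M$. Then computing an element of the $f$-least core of an MCST-game is NP-hard.*

**Proof:** Take an instance of X3C with $3q$ elements, each having a neighbor in $U$, and $|U|=k$. Put $\lambda=M(k+1)+2$ and $A=2q\lambda-1$. Let $W$ now consist of $\lambda$ copies of every element, each with the same neighbors as the original. Let $N=U\cup W\cup\{St\}$, $n=|N|$ and $L=A+(\lambda+1)n$. The edge lengths are:

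- $L$ between $St$ and $U$;
- $L+\lambda$ between $St$ and $W$, inside $U$, and between neighbors $u\in U$, $w\in W$;
- $L+\lambda+1$ between all other pairs of players;
- $L+\lambda+A$ between $s$ and any player.

Put $m(v)=L+\lambda$ for $v\in W$ and $m(v)=L$ for all other players. If $St\in S$, the star centered at $St$ is a minimum spanning tree on $S\cup\{s\}$, so $c(S)=m(S)+\lambda+A$. Hence every allocation $x$ satisfies

$$c(S)-x(S)=\sum_{v\notin S}\big(x(v)-m(v)\big)\qquad(St\in S).\tag{5.1}$$

Scale $f$ so that $f^w=1$ for $w\in W$. The choice of $L$ gives $L|S|\le c(S)\le L(|S|+1)$. Consequently, $f(S)\le f^v$ for all $v$ whenever $|S|\le n-2$, and $f(S)\le M$ for all proper $S$.

Let $x$ be in the $f$-least core. We show that an exact cover exists if and only if $x(W)-m(W)<3q\lambda$.

Suppose $D$ is an exact cover. The core of an MCST-game is non-empty (Granot and Huberman [1981]), so $\epsilon^*\ge0$. By (5.1), $x(u)\ge m(u)$ for all $u\in U$. The coalition $D\cup W$ can be spanned by edges of length $L+\lambda$ and one edge to $s$. Therefore

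$$x(W)-m(W)\le c(D\cup W)-m(D\cup W)\le q\lambda+A<3q\lambda .$$

Suppose there is no exact cover. Let $y$ be the allocation with $y(v)=m(v)+f^v$ for $v\ne St$. We check that $(y,1)$ satisfies the constraints of $(P_f)$. For proper $S$ containing $St$, (5.1) gives $c(S)-y(S)=\sum_{v\notin S}f^v\ge f(S)$.

For non-empty $S$ without $St$, let $d=|S\cap U|$. Let $r$ count the original elements, and $p$ the members of $S\cap W$, that have no neighbor in $S\cap U$. Then $d+r\ge q+1$ and $|S\cap W|-p\le\lambda(3q-r)$. Root a spanning tree at $s$ and charge each player for the edge to its parent. Everyone pays at least $L+\lambda$, the $p$ players just counted pay at least one more, and some player pays $L+\lambda+A$. Thus $c(S)\ge m(S)+\lambda d+p+A-1$. Since $y(S)\le m(S)+Mk+|S\cap W|$, we get

$$c(S)-y(S)\ \ge\ \lambda(d+r-q)-2-Mk\ \ge\ M\ \ge\ f(S).$$

So $\epsilon^*\ge1$. Now (5.1), applied to $N\setminus\{w\}$, gives $x(w)-m(w)\ge1$ for each of the $3q\lambda$ players $w\in W$. ⋄

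The questions left open by FKP concern functions that strongly favor small coalitions, such as $1/|S|$ and $e^{-|S|}$. Neither argument given here settles them.

## REFERENCES

[1] C.G. Bird [1976]: *On cost allocation for a spanning tree: a game theoretic approach*. Networks 6, 335–350.

[2] M. Dvořák, I. Kakatelis, and D. Knop [2026]: *Core stability recognition for minimum-cost spanning tree games: Parameterized perspective*. arXiv:2609.18807.

[3] U. Faigle, W. Kern, S.P. Fekete, and W. Hochstättler [1997]: *On the complexity of testing membership in the core of min-cost spanning tree games*. Int. Journal of Game Theory 26, 361–366.

[4] U. Faigle, W. Kern, and J. Kuipers [1998]: *Computing the nucleolus of min-cost spanning tree games is NP-hard*. Int. Journal of Game Theory 27, 443–450.

[5] U. Faigle, W. Kern, and D. Paulusma [2000]: *Note on the computational complexity of least core concepts for min-cost spanning tree games*. Mathematical Methods of Operations Research 52, 23–38.

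[6] M. Garey and D. Johnson [1979]: *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, New York.

[7] D. Granot and G. Huberman [1981]: *Minimum cost spanning tree games*. Mathematical Programming 21, 1–18.

[8] M. Maschler, B. Peleg, and L.S. Shapley [1979]: *Geometric properties of the kernel, nucleolus, and related solution concepts*. Mathematics of Operations Research 4, 303–338.

[9] R. Zou, B. Lin, M. Uetz, and M. Walter [2023]: *Algorithmic solutions for maximizing shareable costs*. arXiv:2303.00052.
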